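# The double obstacle Allen–Cahn flow on a square grid: the sharp resolution condition $h=o(\varepsilon^{9/8})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-phase Allen–Cahn variational inequality in the plane, discretized by lumped linear finite elements on a square grid of size $h$, with continuous time. For well-prepared data we prove convergence to curve shortening flow, up to the extinction time, whenever $h=o(\varepsilon^{9/8})$. This condition is optimal: for every $c_*>0$ there is a sequence with $h=c_*\varepsilon^{9/8}$ along which a circle lags behind the exact solution. In particular, $h\ll\varepsilon$ does not guarantee convergence. With a mass constraint and suitable ratios $h/\varepsilon$, spurious steady states occur as soon as $h^2/\varepsilon^3$ stays away from zero.

**Key words:** Allen–Cahn variational inequality, double obstacle potential, mass lumping, grid pinning, curve shortening flow, Diophantine approximation.

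**AMS subject classification.** 35K55, 35R35, 53E10, 65M12, 65M60

## 1 Introduction

Phase field models replace a moving interface by a layer whose width is of order $\varepsilon$. With an obstacle potential the phases are exactly pure outside this layer, so the computation can be confined to it. Blank, Garcke, Sarbu and Styles [4] exploit this in an active set method for local and non-local Allen–Cahn systems. They use lumped linear elements and the customary rule $h\ll\varepsilon$. We ask how fine the mesh really has to be for the computed interface to be the right one.

Take two phases, the potential used in the computations of [4], and the uniform triangulation of the plane by right triangles. If time is kept continuous, the difference $u$ of the two phase fractions solves the following problem, in which $\Delta_h$ is the five-point Laplacian.

$(\mathbf P_h)$ *Find $u:h\mathbb Z^2\times[0,\infty)\to[-1,1]$ such that at every node and for almost all $t$*
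$$(u_t-\Delta_hu-\varepsilon^{-2}u)(\chi-u)\ge0\qquad\text{for all }\chi\in[-1,1].\tag{1}$$

Let $\Gamma_0$ be a smooth closed embedded curve. Its curve shortening flow $\Gamma_t=\partial\Omega_t$ is smooth up to the extinction time $T_*$, see [13, 14]. Let $d(\cdot,t)$ be the signed distance to $\Gamma_t$, positive outside. We use the initial data
$$u(x,0)=\Phi(d(x,0)/\varepsilon),\qquad \Phi(z)=\sin z\ \text{ for }|z|\le\tfrac\pi2,\quad \Phi(z)=\operatorname{sign}z\ \text{ otherwise}.\tag{2}$$

Without discretization, convergence as $\varepsilon\to0$ was proved by Chen and Elliott [6]. The discrete energies $\Gamma$-converge if $h=o(\varepsilon)$, see [3]. For the evolution, the weakest sufficient condition we know of is $h=o(\varepsilon^{3/2})$, due to Nochetto and Verdi [19]. Their theorem covers time stepping, forcing, singularities and strongly acute meshes in all dimensions. Mass lumping is treated in [18]. Pinning of flat fronts by the grid is well documented, and modified schemes have been designed to reduce it [9, 11]. Feldman and Morfe [10] constructed periodic media which pin fronts of all directions.

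For $(\mathbf P_h)$ with the data (2) we prove the following.

- If $h=o(\varepsilon^{9/8})$, the discrete interface converges to $\Gamma_t$ for $t<T_*$ (Theorem 5.2).
- For every $c_*>0$ there is a sequence with $h=c_*\varepsilon^{9/8}$ along which convergence fails for the unit circle on every time interval $(0,t_1)$ (Theorem 6.1).

We also show that the improvement over [19] is lost when the mass is prescribed. For suitable ratios $h/\varepsilon$ and $h\gtrsim\varepsilon^{3/2}$, rounded squares are limits of discrete steady states (Theorem 7.1).

The exponent has a heuristic explanation. The grid pins a flat front with primitive normal $k\in\mathbb Z^2$ by a force of order $h^2\varepsilon^{-3}|k|^{-2}$. A convex curve, seen on a grid of size $h$, is a polygon whose typical normals have $|k|\sim h^{-1/3}$, as in Jarník's theorem [15]. The force on these sides is $h^{8/3}\varepsilon^{-3}$, which is of order one exactly when $h\sim\varepsilon^{9/8}$.

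The proofs use the geometric comparison method of Barles and Souganidis [2]. The idea of testing only selected directions appears in the work of Morfe [17]. Section 2 is a variant of the relative entropy method of Fischer, Laux and Simon [12].

In Section 2 we show that a front which is not too slow has exactly the right speed. In Section 3 we construct planar fronts in most directions and determine their pinning force. Section 4 shows that perturbations of these fronts obey the heat equation. Sections 5, 6 and 7 contain the three theorems.

## 2 An energy criterion

In this section $\varepsilon\to0$ and $h/\varepsilon\to0$. Grid functions are regarded as piecewise constant, and $\nabla_h$ is the forward difference gradient. We write
$$\langle F\rangle=\frac1\varepsilon\int F\,dx,\qquad a=\varepsilon\nabla_hu,\qquad b=\sqrt{1-u^2},\qquad \psi=\int_u^1\sqrt{1-r^2}\,dr,\qquad \mathcal D=\{|u|<1\}.$$
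Problem $(\mathbf P_h)$ is uniquely solvable and obeys the comparison principle. The energy $E=\frac12\langle|a|^2+b^2\rangle$ satisfies $E'=-\langle(\varepsilon u_t)^2\rangle$ and $E(0)\to\frac\pi2|\Gamma_0|$.

For all $t$ we have
$$|a|\le C,\qquad|\mathcal D|\le C\varepsilon.\tag{3}$$
The first bound follows from $|u_t-\Delta_hu|\le\varepsilon^{-2}$ and the gradient estimate for the discrete heat kernel. For the second, semiconvexity of $E$ gives $\|u_t(t)\|_{L^2}\le e^{(t-t')/\varepsilon^2}\|u_t(t')\|_{L^2}$ for $t'\le t$. With the energy identity and (2), this yields $\|u_t\|_{L^2}^2\le C\varepsilon^{-3}$. Testing with $u$, and using $-u\Delta_hu\ge0$ off $\mathcal D$, we get $|\mathcal D|/\varepsilon\le2E+\varepsilon\int_{\mathcal D}|u_t|$. This proves (3).

Let $F$ be continuous on $[-1,1]$ and let $X$ be a smooth vector field with compact support. By (3), the discrete chain rule holds up to $o(1)$, and hence
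$$\langle F(u)\,a\cdot X\rangle=\frac2\pi\Big(\int_{-1}^1F\Big)\int\psi\operatorname{div}X+o(1).\tag{4}$$

**Lemma 2.1** *Let $t_1<T_*$, and let the curvature of $\Gamma_t$ be at least $\kappa_0>0$ for $t\le t_1$. Suppose that $\int_0^{t_1}\int_{\mathcal U\setminus\Omega_t}(1-u)\to0$ for some neighbourhood $\mathcal U$ of $\overline\Omega_0$. Then*
$$\sup_{t\le t_1}\int_{\Omega_t}(1+u)\to0\qquad\text{and}\qquad\int_0^{t_1}\big\langle(\kappa_0b-\varepsilon u_t)_+^2\big\rangle\,dt\to0.$$

*Proof:* Since $\|\psi(t)-\psi(t')\|_{L^1}\le C|t-t'|^{1/2}$, the assumed convergence is uniform in $t$.

The curves $\Gamma_t$ foliate $\Omega_0$ minus a point. Multiplying their outer normal by a cutoff, we obtain a field $\xi\in C_c^\infty(\mathcal U)$ which equals this normal on $\overline\Omega_0\setminus\Omega_{t_1}$ and has $|\xi|<1$ elsewhere. Inside $\Omega_{t_1}$ we let the cutoff decrease with the time of the leaf. Then $\kappa:=\operatorname{div}\xi$ is non-negative in $\Omega_0$ and equals the curvature on $\Gamma_t$ for $t\le t_1$. Put
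$$e=\tfrac12(|a|^2+b^2)-b\,a\cdot\xi\ge0,\qquad \Xi=E-2\int\kappa\psi+\frac\pi2\int_{\Omega_t}\kappa .$$
Then $\Xi(0)\to0$, and (4) gives
$$\Xi=\langle e\rangle+\int_{\Omega_t}\kappa\,(\tfrac\pi2-\psi)+o(1).$$
Moreover,
$$\Xi'=-\langle(\varepsilon u_t-\kappa b)^2\rangle+\langle\kappa^2b^2\rangle-\frac\pi2\int_{\Omega_t}\operatorname{div}(\kappa^2\xi).\tag{5}$$

To estimate $\langle\kappa^2b^2\rangle$, let $G_0(u)=\sqrt{1-u^2}\arcsin u$. It satisfies
$$G_0'\le1,\qquad b^2(1-G_0')=uG_0,\qquad\int_{-1}^12bG_0'\,du=\frac\pi2 .$$
The smooth function $G(u)=G_0((1-\gamma)u)$ also has $G'\le1$. It satisfies the two identities up to errors which tend to zero with $\gamma$, uniformly in $u$.

On $\mathcal D$ we have $-\varepsilon^2\Delta_hu=u-\varepsilon^2u_t$, and off $\mathcal D$ we have $-G(u)\Delta_hu\ge0$. Testing with $\kappa^2G(u)$ therefore gives $\langle\kappa^2uG\,1_{\mathcal D}\rangle\le\langle\kappa^2G'|a|^2\rangle+o(1)$, with an error that is small in $L^1(0,t_1)$. Letting $\gamma\to0$ slowly and using (3) and (4), we obtain
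$$\langle\kappa^2b^2\rangle\le\langle\kappa^2G'(|a|^2+b^2)\rangle+o(1)\le C\langle e\rangle+\int\psi\operatorname{div}(\kappa^2\xi)+o(1).$$

Since $|\operatorname{div}(\kappa^2\xi)|\le C\kappa$ in $\Omega_0$, (5) becomes $\Xi'+\langle(\varepsilon u_t-\kappa b)^2\rangle\le C\Xi+o(1)$. By Grönwall's inequality, $\Xi\to0$ uniformly and $\int_0^{t_1}\langle(\varepsilon u_t-\kappa b)^2\rangle\to0$.

Thus $\psi\to\frac\pi2$ on $\Omega_t\cap\{\kappa>0\}$, a set which contains a collar inside $\Gamma_{t_1}$. Since $2e\ge(1-|\xi|)(|a|^2+b^2)$, also $\nabla_h\psi\to0$ in $L^1_{loc}(\Omega_{t_1})$. This gives the first assertion. The second follows from $(\kappa_0-\kappa)_+^2\le\gamma+C_\gamma(1-|\xi|)$, which holds for every $\gamma>0$. □

## 3 Planar fronts

### 3.1 Notation and admissible directions

We now pass to the lattice variables $x/h$ and $t/h^2$, and set
$$\delta=h/\varepsilon,\qquad R=1/h,\qquad K=\delta^3 .$$
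Thus $KR=h^2/\varepsilon^3$ and $K^3R=h^8/\varepsilon^9$. Let $\Delta$ be the five-point Laplacian on $\mathbb Z^2$ and let $\mathcal Au=-\Delta u-\delta^2u$. A function with values in $[-1,1]$ is an *$f$-supersolution* if $u_t+\mathcal Au\ge-f$ where $u<1$. It is a *subsolution* if $u_t+\mathcal Au\le0$ where $u>-1$.

For a unit vector $n$ and $\ell\ge1$, let $g(\ell)$ be the least $\rho$ such that every translate of the rectangle $\{|n^\perp\cdot x|\le\ell,\ |n\cdot x|\le\rho\}$ meets $\mathbb Z^2$. Then $1/(4\ell)\le g(\ell)\le1$. The rectangle contains a fundamental domain, so a parallel rectangle with half-sides $\ell'\ge\ell$ and $\rho\ge g(\ell)$ contains at most $C\ell'\rho$ lattice points.

Fix a large constant $D$ and a scale $q\ge\delta^{-5/4}$. A primitive vector $k\in\mathbb Z^2$, or its direction $n=k/|k|$, is *admissible* if
$$|k|\le2q\qquad\text{and}\qquad g(\ell)\le Dq^{1/2}\ell^{-3/2}\quad\text{for }1\le\ell\le q.\tag{6}$$
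Since $g(q)\ge1/(2|k|)$, this implies $|k|\ge q/(2D)$.

**Lemma 3.1** *Outside a set of measure $CD^{-2/3}$, with $C$ absolute, every direction is within an angle $D/q^2$ of an admissible one.*

*Proof:* Discard the directions $n_0$ for which $|n_0\cdot z|\le C_1D^{-2/3}q^{-1/3}|z|^{-2/3}$ for some $z\in\mathbb Z^2$ with $0<|z|\le2q$. Their measure is at most $CC_1D^{-2/3}$.

For any other $n_0$ and $1\le\ell\le q$, Minkowski's theorem gives a primitive $z$ with $|n_0^\perp\cdot z|\le\ell$ and $|n_0\cdot z|\le1/\ell$. Hence $|z|\ge C_1^{3/2}D^{-1}q^{-1/2}\ell^{3/2}$. The centred rectangle with sides $z$ and $z^\perp/|z|^2$ is a fundamental domain, and it lies in $\{|x|\le\ell,\ |n_0\cdot x|\le2/|z|\}$.

For $\ell=q$, one of the vectors $k=\pm z^\perp$ makes an angle of at most $2C_1^{-3/2}D/q^2$ with $n_0$. Replacing $n_0$ by $k/|k|$ changes the normal extent of the rectangles by at most $\ell$ times this angle. So (6) holds if $C_1$ is large. □

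In the rest of this section $k$ is admissible and $\delta+Kq$ is small. The constants $c,C$ and those implied by $\asymp$ may depend on $D$. The symbol $o(1)$ refers to $\delta+Kq\to0$.

### 3.2 Strips

Let $s=n\cdot x+\theta$, $y=n^\perp\cdot x$ and $W=\pi/\delta+O(1)$. Put
$$S=\{x\in\mathbb Z^2:|s|<W/2\},\qquad\varphi=\delta\big(1+(W/2-|s|)_+\big).$$
The *core* of $S$ is the part where $|s|\le2W/5$.

Let $v$ be the positive Dirichlet eigenfunction of $-\Delta$ on $S$ with period $k^\perp$ and maximum $1$, and let $\lambda$ be its eigenvalue. Comparison with cosines gives $\lambda=\delta^2+O(K)$. The difficulty is that $v$ might localize along the irregular boundary of $S$. The next lemma excludes this.

**Lemma 3.2** *We have $v=\cos\delta s+o(1)$ uniformly, and $v\asymp\varphi$.*

*Proof:* From $-\Delta v\le\lambda$ and a barrier quadratic in $s$ we get $v\le C\varphi$. In particular, the maximum is attained at distance at least $c/\delta$ from the boundary.

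For a site with $|s|=O(1)$, let $I(x)$ be the mean of $\log v$ over the lattice square of side about $1/(2\delta)$ centred at $x$. By the interior Harnack and gradient estimates, $I$ changes by $O(\delta)$ between neighbours. Call a site central if $|s|\le3$. Let $x_0$ maximize $I$ among central sites, so that $I(x_0)\ge-C$. Let $\omega(\ell)$ be the largest difference of $I$ between central sites with $|y-y'|\le\ell$.

*Step 1: $\omega(1/\delta)=o(1)$.* After rescaling by $\delta$ and normalizing, any limit of translates of $v$ is a positive solution $V$ of $\Delta V+V=0$ in $\{|s|<\pi/2\}$. There are cutoff functions tending to $1$ whose Dirichlet integral with weight $\cos^2s$ tends to zero. The logarithmic Caccioppoli inequality for $V/\cos s$ therefore shows that $V$ is a multiple of $\cos s$.

*Step 2: if $1/\delta\le\ell\le q$ and $\omega(\ell)\le1$, then*
$$\omega(2\ell)\le\omega(\ell)+C\delta+C(K\ell^2g(\ell))^{1/4}.\tag{7}$$
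Let $x_1,x_2$ be central with $|y_1-y_2|\le2\ell$. Choose $z\in\mathbb Z^2$ with $|n\cdot z|\le g(\ell)$ such that $x_0+z$ is within tangential distance $\ell$ of $x_1$. The function $\tilde v=v(\cdot+z)$ is an eigenfunction on $\tilde S=S-z$ with the same eigenvalue.

Let $\ell'=(Kg(\ell))^{-1/2}\gg\ell$. Let $\chi(y)$ be a cutoff around $x_0$ on the scale $\ell'$, and put $\zeta=\chi v1_{\tilde S}$. We write $\sum|\nabla\zeta|^2-\lambda\sum\zeta^2$ in ground state form, once with $\tilde v$ and once with $v$:
$$\sum_{x\sim x'\text{ in }\tilde S}\tilde v(x)\tilde v(x')\,|\nabla(\zeta/\tilde v)|^2=\sum_{x\sim x'\text{ in }S}v(x)v(x')\,|\nabla(\chi1_{\tilde S})|^2\le\frac C{\delta\ell'}+C\delta^2\ell'g(\ell).$$
Here we used that $S\setminus\tilde S$ has at most $C\ell'g(\ell)$ points in the support of $\chi$, and that $v\le C\delta$ there.

On $\mathcal W=\{|s|\le W/4,\ |y-y_0|\le5\ell\}$ we have $v\asymp1$, because $\omega(\ell)\le1$. Since $(r-r')^2\ge rr'(\log r-\log r')^2$, the left-hand side is at least $c\sum_{\mathcal W}|\nabla\log(\tilde v/v)|^2$. The Poincaré inequality now gives
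$$\big|[I(x_2)-I(x_2-z)]-[I(x_0+z)-I(x_0)]\big|^2\le C\delta\ell\sum_{\mathcal W}|\nabla\log(\tilde v/v)|^2\le C(K\ell^2g(\ell))^{1/2}.$$
Finally, $I(x_2-z)\le I(x_0)+C\delta$ by maximality, and $I(x_0+z)\le I(x_1)+\omega(\ell)+C\delta$. This proves (7).

*Step 3.* By (6), $K\ell^2g(\ell)\le DKq\,(\ell/q)^{1/2}$. Summing (7) over dyadic $\ell$ gives
$$\omega(q)\le o(1)+C\delta|\log\delta|+C(Kq)^{1/4}=o(1).$$
The period is at most $2q$, so $I$ is constant up to $o(1)$. Together with Step 1 and $v\le C\varphi$, this gives the first assertion.

Comparison with a linear function of $s$ yields $v\ge c\delta(W/2-|s|)$. At the outermost sites we use $v(x)\ge v(x')/4$ for an inward neighbour $x'$. Hence $v\ge c\varphi$. □

Define $\mathcal L$ by $(\Delta+\lambda)(v\zeta)=v\mathcal L\zeta$. It generates a random walk $X_t$ on $S$ which is reversible for the measure $v^2$. Let $P_t$ be its semigroup and $p_t$ its kernel with respect to $v^2$. Put $H(y)=(4\pi)^{-1/2}e^{-y^2/4}$.

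**Lemma 3.3** *Let $\delta^{-9/8}\le L\le q$ and $L^2/2\le t\le L^2$.*

*i) We have $p_t(x,x')=\frac{2\delta}{\pi\sqrt t}\big[H\big(\frac{y-y'}{\sqrt t}\big)+o(1)\big]$ uniformly. The probability that the walk travels a tangential distance $ML$ by time $L^2$ is at most $Ce^{-cM}$.*

*ii) If $x$ is in the core and $x'$ is within $O(1)$ of the boundary, then $\int_0^{2L^2}p_r(x,x')\,dr\le C\delta L\,e^{-c|y-y'|/L}$.*

*iii) $\int_0^tP_r(1/v)\,dr\le Ct$.*

*iv) $\operatorname{osc}P_{q^2}\zeta\le(1-c)\operatorname{osc}\zeta$ for every $k^\perp$-periodic $\zeta$.*

*Proof:* Up to the factor $4-\lambda$, $X_t$ is the constant speed walk with conductances $v(x)v(x')$. By Lemma 3.2, this weighted graph is uniformly roughly isometric to $\mathbb Z\times\{1,\dots,\lfloor W\rfloor\}$ with the weight $\delta^2\min(j,W+1-j)^2$. So volume doubling and the Poincaré inequality hold with uniform constants, see [7].

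By Delmotte's theorem [8], these two properties imply the parabolic Harnack inequality, and hence Hölder estimates. They also imply upper and lower bounds for $p_t$ of the form
$$\operatorname{vol}(B(x,\sqrt t))^{-1}\exp(-c|x-x'|^2/t)\qquad\text{for }|x-x'|\le t.$$
Larger distances are controlled by the Poisson tail of the number of jumps. For $x$ in the core, the volume is comparable to $\min(t,\sqrt t/\delta)$. This gives ii), iv) and the second part of i).

The kernels $(L/\delta)p_{L^2t}$ are equicontinuous on the scale $L$, and $W=o(L)$. So their limits depend only on $t$ and $(y-y')/L$. Interpolate linearly and test the weak form with functions of $y$. By the Caccioppoli inequality and Lemma 3.2, the conductances may be replaced by $\cos^2\delta s$. Every limit therefore solves the one-dimensional heat equation. By the Gaussian bound it is a multiple of the fundamental solution, and the total mass $\sum p_tv^2=1$ fixes the constant.

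For iii), let $-\Delta\zeta=1$ in $S$ with zero boundary values. Then $0\le\zeta\le C\delta^{-2}v$, and so $\mathcal L(\zeta/v)\le C-1/v$. Now integrate in time. □

### 3.3 Profiles and their pinning force

On functions of $s$, the operator $\Delta$ acts as
$$\Delta_nU(s)=\sum_{i=1}^2\big(U(s+n_i)+U(s-n_i)-2U(s)\big),\qquad n_i\in|k|^{-1}\mathbb Z .$$
Let $T_j$ be $-\Delta_n$ with Dirichlet conditions on $j$ consecutive points of $|k|^{-1}\mathbb Z$. Let $\lambda_j$ and $v_j$ be its principal eigenvalue and eigenfunction. Choose $m$ with $\lambda_{m+1}\le\delta^2<\lambda_m$, so that $m/|k|=\pi/\delta+O(1)$. We call $k$ *pinned* if $\delta^2$ lies in the middle third of $[\lambda_{m+1},\lambda_m]$.

**Proposition 3.4** *There are $W=\pi/\delta+O(1)$ and an odd Lipschitz function $U=U_k$, equal to $1$ on $[W/2,\infty)$, with the following properties.*

*i) On $(-W/2,W/2)$ we have $U'\asymp\delta\varphi$, $U'=\delta(\cos\delta s+o(1))$ and $|U-\sin\delta s|\le C\delta\varphi$.*

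*ii) On $[-W/2,W/2]$ the residual $\mu=-\Delta_nU-\delta^2U$ equals an odd triangular wave $\mu_0$ of period $1/|k|$ and amplitude $f\le C\delta K/q^2$. For $s\ge W/2$,*
$$\mu(s)\le\mu_0(s)-c\delta^2\min(s-W/2,1).$$

*iii) If $k$ is pinned, then $f\ge c\delta K/q^2$.*

*Proof:* Let $z$ be the additional point in the domain of $v_{m+1}$. Green's identity reads
$$(\lambda_m-\lambda_{m+1})\sum v_mv_{m+1}=v_{m+1}(z)\sum_{z'\sim z}v_m(z').$$
By Lemma 3.2 the right-hand side is $\asymp\delta^2$ and the sum on the left is $\asymp q/\delta$. Hence
$$\lambda_m-\lambda_{m+1}\asymp K/q.\tag{8}$$

For $j\in\{m,m+1\}$ put $e_j=\lambda_j-\delta^2$. Let $\alpha_j\asymp1$ be the mean of $1/v_j$ with respect to $v_j^2$ over one period, and define
$$V_j=\delta v_j\Big(1+\frac{e_j}{\alpha_j}\int_0^\infty e^{-e_jt}P_t(1/v_j-\alpha_j)\,dt\Big).$$
We have $|e_j|q^2\le CKq$. Splitting time into intervals of length $q^2$ and using Lemma 3.3 iii) and iv), we see that the integral converges and is $O(q^2)$. Hence $V_j=\delta v_j(1+O(Kq))$. Moreover, $V_j$ is symmetric and
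$$(T_j-\delta^2)V_j=b_j:=\delta e_j/\alpha_j .$$

Choose $p\in(0,1]$ with $(1-p)b_m+pb_{m+1}=0$, and put $W=(m+p)/|k|$. The interval $(-W/2,W/2)$ contains $m+1$ points of a fraction $p$ of the cosets of $|k|^{-1}\mathbb Z$, and $m$ points of the others. Let $V$ equal $V_{m+1}$ or $V_m$ on these points, and zero outside the interval. Then $V$ is even and $\int_0^\infty V=1+o(1)$. We set
$$U(s)=\int_0^sV\Big/\int_0^\infty V .$$

Up to this normalization, $\mu'$ alternates in the interval between $b_m$ and $b_{m+1}$, with mean zero. For $s>W/2$ we have $\mu'\le0$, and $\mu'\le-c\delta^2$ if in addition $s<W/2+1/2$. Together with (8) this proves ii), iii) and the first two claims in i).

Finally, let $\tilde U(s)=\sum_i\int(|n_i|-|r|)_+U(s+r)\,dr$. Then $|\tilde U-U|\le C\delta\varphi$ and $\tilde U''=\Delta_nU$. Hence $\tilde U''+\delta^2\tilde U=O(K)$ on the interval. At $s=W/2$ we have $\tilde U=1+O(\delta^2)$ and $\tilde U'=O(\delta^2)$. Solving this initial value problem gives the last claim in i). □

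We record three consequences.

- $U_k(n\cdot x+\theta)$ is always an $f$-supersolution.
- It is a stationary subsolution if $\mu_0(\theta)\le0$. Such a $\theta$ exists in every interval of length $1/|k|$.
- For all $s$, $\ \Phi(\delta(s-C))\le U_k(s)\le\Phi(\delta(s+C))$.

## 4 Perturbations of planar fronts

**Lemma 4.1** *Given $D$, $C_0$ and $\gamma>0$, there is $\eta>0$ with the following property. Let $k$ be admissible and*
$$\delta+Kq+KL^2\rho\le\eta,\qquad\delta^{-9/8}\le L\le q,\qquad g(L)\le\rho\le C_0 .$$
*Put $s=n\cdot x+\theta$, measure $y$ from any origin, and let $B=\{|y|\le L/\eta,\ |s|\le3W\}$. Let $u$ be a $C_0\delta K/q^2$-supersolution with $u\ge U(s)$ in $B\times[0,L^2]$. Define*
$$w=\min(u,U(s+\rho))-U(s),\qquad Y=\frac2{\pi L}\sum_{x\in B\cap S}H(y/L)\,(\cos\delta s)_+\,w(x,0).$$
*Then $u\ge U(s+Y-\gamma\rho)$ on $\{|y|\le W,\ |s|\le2W\}$ at time $L^2$ and for a short time afterwards.*

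*Proof:* Here $o(1)$ refers to $\eta\to0$. Note that $\rho\ge1/(4q)$. Put $\ell=\delta^{-17/16}$, so that $W\ll\ell\ll L$.

*Step 1: the core.* Let $\mathcal N=S\cap\{s\ge W/2-\rho\}$. On $B\cap S\setminus\mathcal N$ we have $w_t+\mathcal Aw\ge-C\delta K/q^2$, and $w\ge0$ throughout $B$. So $\zeta=w/(\delta v)$ satisfies $0\le\zeta\le C\rho$, and off $\mathcal N$
$$\zeta_t\ge\mathcal L\zeta-C\rho K/q-CK/(q^2v).$$

A tangential window of length $L$ contains at most $CL\rho$ points of $\mathcal N$, each of weight $v^2\le C\delta^2$. The holding times of the walk are of order one. By Lemma 3.3 ii), a walk started in the core therefore hits $\mathcal N$ by time $L^2$ with probability at most
$$C\,\delta L\cdot\delta^2\cdot L\rho=CKL^2\rho=o(1).$$

Stop the walk when it hits $\mathcal N$ or leaves $B$, and use Lemma 3.3 i) and iii). For $x$ in the core with $|y|\le\ell$, and $L^2-\ell^2\le t\le L^2$, we obtain
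$$\zeta(x,t)\ge Y-o(\rho)-C\rho Kq-CK=Y-o(\rho).$$
In the core $U'=\delta v(1+o(1))$. Hence $u\ge U(s')$ at these points, where $s'=s+Y-a$ and $a=\gamma\rho/2$.

*Step 2: the edges.* For $|y|\le\ell$ and $L^2-\ell^2\le t\le L^2$, the function $z=(U(s')-u)_+$ is at most $C\delta\rho$. It is supported in two strips of width $W/10+O(1)$, and $z_t+\mathcal Az\le C\delta K/q^2$ where $z>0$. On such strips the principal eigenvalue of $\mathcal A$ exceeds $\delta^2$. The maximum principle, with a barrier quadratic in $s$ and exponential barriers in $y$ and $t$, gives
$$z\le C\delta^{-1}Kq^{-2}\varphi+C\delta\rho\,e^{-c\delta\ell}=o(\rho)\,\delta\varphi\tag{9}$$
for $|y|\le\ell/2$ and $L^2-1\le t\le L^2$.

*Step 3: conclusion.* We must show $u\ge U(s'-a)$. This is trivial if $s'-a\le-W/2$.

If $-W/2+a<s'\le W/2+a/2$, then $U(s')-U(s'-a)\ge ca\delta\varphi$. So (9) gives the inequality strictly.

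If $s'>W/2+a/2$, then Proposition 3.4 ii) and (9) show that $u_t\ge ca\delta^2$ whenever $u<1$. Since $1-u=o(\rho\delta^2)$ at time $L^2-1$, we have $u=1$ at time $L^2$.

In all cases the conclusion persists for a short time by continuity. □

Suppose in particular that $u(\cdot,0)\ge U(s+\rho F(y/L))$ for a fixed Lipschitz function $0\le F\le1$. Then Proposition 3.4 i) gives
$$Y\ge\rho\Big(\int HF\,dy-o(1)\Big).\tag{10}$$

The profiles of different directions have to be compared to a small fraction of a mesh size.

**Lemma 4.2** *Given $D$ and $\gamma>0$, there are $\eta$ and $C_\gamma$ such that the following holds for $\delta+Kq\le\eta$. If $k$ and $k'$ are admissible and make an angle $|\sigma|\le1$, then*
$$U_{k'}(s)\ge U_k\big(s-\gamma q|\sigma|-C_\gamma/q\big)\qquad\text{for all }s .$$

*Proof:* Let $A$ be the least number with $U_{k'}\ge U_k(\cdot-A)$. We know that $A\le C$. If the lemma fails, there is a sequence with $\delta+Kq\to0$, $qA\to\infty$ and $A>\gamma q|\sigma|$.

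Let $L$ exceed $\max(q(qA)^{-2/3},\delta^{-9/8})$ by a factor which tends to infinity slowly enough. Then
$$g(L)=o(A),\qquad L=o(q),\qquad L|\sigma|=o(A),\qquad KL^2A\to0 .$$
Fix $|\theta|\le W$, and consider the stationary approximate supersolution $u=U_{k'}(n'\cdot x+\theta)$. On balls of radius $O(L)$ about the origin we have $n'\cdot x=n\cdot x+o(A)$. Hence $u\ge U_k(n\cdot x+\theta-A')$ there, with $A'=A+o(A)$. We apply Lemma 4.1 to this lower bound, with $\rho=A$.

Choose $x_1\in\mathbb Z^2$ with $|y_1|\le L$ and $|n\cdot x_1+\theta|\le g(L)$. The reflection $x\mapsto2x_1-x$ reverses the sign of $n\cdot x+\theta$ up to $o(A)$. The function $U_{k'}-U_k$ is odd. So $u\ge U_k(n\cdot x+\theta)-o(A\delta)$ holds at one point, at least, of each reflected pair.

Thus $w\ge cA\delta$ on a fixed fraction of the core sites with $|y|\le2L$, and $Y\ge cA$. At $x=0$, Lemma 4.1 gives $U_{k'}(\theta)\ge U_k(\theta-(1-c/2)A)$. This holds for all $|\theta|\le W$, and trivially for the other $\theta$. It contradicts the minimality of $A$. □

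## 5 Convergence

Consider a sequence $\varepsilon\to0$ with $h=o(\varepsilon^{9/8})$, that is, $K^3R\to0$. Passing to subsequences, we may assume that either $KR\to0$ or $KR\ge c>0$. In the original variables, let $Z$ be the set of all accumulation points of sequences $(x,t)$ with $u(x,t)<1$. Let $Z_t$ be its time slices.

**Lemma 5.1** *i) For the data (2), $Z_t$ lies in the closed convex hull of $\Omega_0$.*

*ii) Consider arbitrary solutions of (1). Let $F_t$ be a smooth family of domains, $t_0>0$ and $x_0\in\partial F_{t_0}$. Suppose that at $(x_0,t_0)$ the curvature $\kappa$ is positive and the inward velocity is less than $\kappa$. If $Z_t\subset\overline F_t$ near $(x_0,t_0)$ for $t\le t_0$, then $x_0\notin Z_{t_0}$.*

*Proof:* We prove ii) and obtain i) along the way.

Choose $r_0>1/\kappa$, and choose $\beta\in(0,1/r_0)$ larger than the inward velocity. Consider concentric discs of radius $r(t)=r_0+\beta(t_0-t)$, tangent to $F_{t_0}$ at $x_0$, and take their centre as the origin. Locally and for $t\le t_0$, they contain $\overline F_t$ strictly, except at $(x_0,t_0)$.

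So there are a small cylinder $\mathcal Q$ around $(x_0,t_0)$ and numbers $\gamma,r_1>0$ with two properties. In $\mathcal Q$ we have $r(t)<r_1<1/\beta$. Near the parabolic boundary of $\mathcal Q$ we have $Z\subset\{|x|<r(t)-3\gamma\}$.

*Case 1: $KR\to0$, that is, $\delta^2=o(\varepsilon)$.* This is the range of [19], and a classical barrier suffices. Put $\hat\varepsilon=\varepsilon(1/r_1-\beta)$ and solve
$$\Psi''+\hat\varepsilon\Psi'+\Psi=\hat\varepsilon/2,\qquad\Psi(0)=1,\quad\Psi'(0)=0 .$$
To the left of $0$, $\Psi$ descends monotonically to a minimum below $-1-c\hat\varepsilon$. Let $\bar\Psi$ equal $\Psi$ on this branch while $\Psi\ge-1$, continued by $\pm1$. In lattice variables set
$$\underline u=\bar\Psi\big(\delta(|x|-Rr(t/R^2)+R\gamma)\big).$$
On the stencil of any site with $\underline u>-1$, this function is touched from below by the same expression with a translate of $\Psi$. Taylor expansion gives $\underline u_t+\mathcal A\underline u\le-\delta^2\hat\varepsilon/2+C\delta^4<0$. Comparison in $\mathcal Q$ proves ii). The same barrier with $\beta=0$ proves i).

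*Case 2: $KR\ge c$.* Put
$$q=\max\big(\delta^{-5/4},\ R^{1/3}(K^3R)^{-1/24}\big),\qquad\rho=q^2/R .$$
Then
$$q\rho\to\infty,\qquad\rho\to0,\qquad Kq^2\rho\to0,\qquad Kq\to0 .$$
The stationary planar subsolutions and Lemma 3.1, with $D\to\infty$, prove i).

Parametrize directions by their angle $\alpha$. Let $\mathcal B$ be the union of those arcs between consecutive admissible directions which are longer than $4D/q^2$. By Lemma 3.1, $|\mathcal B|\le CD^{-2/3}$. Let $\chi$ be the periodic function of mean zero with $\chi''=2r_1(|\mathcal B|/2\pi-1_{\mathcal B})$, and put
$$P(\alpha,t)=r(t/R^2)-\gamma+\chi(\alpha).$$
This plays the role of the support function of a disc in which the arcs of $\mathcal B$ have been collapsed to corners. Fix $\vartheta\in(\beta r_1,1)$. For large $D$ we have $|\chi|\le\gamma/2$ and
$$P_{\alpha\alpha}+P\le r_1\ \text{ everywhere},\qquad P_{\alpha\alpha}+P\le0\ \text{ on }\mathcal B .$$
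We claim that, in the rescaled cylinder,
$$u(x,t)\ge U_k\big(n\cdot x-RP(\alpha_k,t)\big)\qquad\text{for all admissible }k .\tag{11}$$
For large $D$, (11) implies $u=1$ near $(x_0,t_0)$, and hence ii).

The claim holds near the parabolic boundary. Suppose that it holds up to a time $t^*$. There are finitely many sites and directions, so it suffices to extend it slightly for one $k$, with angle $\alpha$, and one interior site $x^*$. We may assume that $x^*$ is within distance $W$ of the midline of this front. Otherwise the barrier is $-1$ at $x^*$, or $u=1$ at $x^*$ and all its neighbours.

Put $t_-=t^*-q^2$ and
$$s=n\cdot x-RP(\alpha,t_-),\qquad\tilde y=n^\perp\cdot x-RP_\alpha(\alpha,t_-).$$
We have $u\ge U_k(s)$ on $[t_-,t^*]$. To improve this at time $t_-$, we use the other directions. For the direction $n'$ with angle $\alpha+\sigma$,
$$n'\cdot x-RP(\alpha+\sigma,t_-)=s\cos\sigma+J(\sigma),$$
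where
$$J(0)=0,\qquad J'(0)=\tilde y,\qquad J''+J=-R\,(P_{\alpha\alpha}+P)(\alpha+\sigma).$$
Let $|s|\le3W$ and, by symmetry, $\tilde y\ge0$. Let $\sigma\in[0,1]$ with $\alpha+\sigma$ admissible. Since $W=o(q)$ and $1/q=o(\rho)$, (11) and Lemma 4.2 give
$$u(x,t_-)\ge U_k(s+\tilde J(\sigma)),\qquad\tilde J=J-\gamma'(q\sin\sigma+\rho\cos\sigma),$$
for some $\gamma'\to0$.

Fix a large $M$, and let $\sigma_0=\min(\tilde y,\,q\sqrt{2r_1M})/(Rr_1)$. We have $J\ge\tilde y\sin\sigma-Rr_1(1-\cos\sigma)$. Therefore, for all $\sigma\in[0,\sigma_0]$ within $4D/q^2$ of $\sigma_0$,
$$\tilde J(\sigma)\ge\rho\min\big((\tilde y/q)^2/2r_1,\ M\big)-o(\rho).\tag{12}$$
If $\alpha+\sigma_0\notin\mathcal B$, one of these $\sigma$ is admissible.

Otherwise $\sigma_0$ lies in an arc with admissible ends $0\le\sigma_1<\sigma_2\le|\mathcal B|+o(1)$. On this arc $\tilde J''+\tilde J\ge0$, so $\tilde J/\cos\sigma$ is a convex function of $\tan\sigma$. If $\tilde J(\sigma_0)>0$, one of the ends therefore satisfies $\tilde J(\sigma_i)\ge\cos\sigma_2\,\tilde J(\sigma_0)\ge\vartheta\tilde J(\sigma_0)$, provided $D$ is large.

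In every case,
$$u(x,t_-)\ge U_k\Big(s+\vartheta\rho\min\big((\tilde y/q)^2/2r_1,\ M\big)-o(\rho)\Big).$$
Apply Lemma 4.1 and (10) around $x^*$, with $L=q$ and with $M\rho$ in place of $\rho$. Since $\int Hy^2=2$,
$$\inf_{y_*}\int H(y)\,\vartheta\min\big((y+y_*)^2/2r_1,\ M\big)\,dy\ \longrightarrow\ \vartheta/r_1>\beta\qquad\text{as }M\to\infty .$$
Hence $u(x^*,t)\ge U_k(s+\beta'\rho)$ for some $\beta'>\beta$, at $t=t^*$ and shortly afterwards. Between $t_-$ and $t^*$ the barrier in (11) advances only by $\beta\rho$. So (11) extends beyond $t^*$. □

**Theorem 5.2** *Let $\Gamma_0$ be a smooth closed embedded curve, and let $u$ solve $(\mathbf P_h)$ with the data (2). Let $\varepsilon\to0$ and $h=o(\varepsilon^{9/8})$. Then on every compact subset of $\{(x,t):0\le t<T_*,\ x\notin\Gamma_t\}$ we have, for all sufficiently small $\varepsilon$,*
$$u(x,t)=\operatorname{sign}d(x,t).$$

*Proof:* We use the original variables and fix $T<T_*$.

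*Step 1: $\Gamma_0$ has positive curvature.* Let $M$ exceed the square of the largest curvature up to time $T$. Suppose that $e^{-Mt}d(x,t)-\gamma/(T-t)$ has a positive maximum on $Z\cap\{t<T\}$. By Lemma 5.1 i), it is attained at a positive time. The level set through the maximum point has curvature $\kappa/(1+\kappa d)>0$, where $\kappa$ is the curvature at the nearest point of $\Gamma_t$. Its inward velocity is less than $\kappa-Md$. This contradicts Lemma 5.1 ii). Letting $\gamma\to0$, we find $Z_t\subset\overline\Omega_t$.

Lemma 2.1 now gives $u\to-1$ in $L^1(\Omega_t)$, uniformly in $t$. To make this exact, let $\tilde u$ and $\tilde\Omega_t$ belong to the inner parallel curve at distance $2\gamma$. By comparison, $u(x,t)\le\tilde u(x-z,t)$ for all $z\in h\mathbb Z^2$ with $|z|\le\gamma$. By Lemma 2.1 and (3), for small $\varepsilon$ every ball of radius $\gamma$ in $\tilde\Omega_t$ contains a node where $\tilde u=-1$. So $u=-1$ at the centre of the ball. As $\gamma$ is arbitrary, the theorem follows in this case.

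*Step 2: the general case.* Step 1 for $-u$ and the comparison principle give the following avoidance property.

(A) *If a closed convex body with smooth boundary of positive curvature is disjoint from $Z_{t'}$, then the interior of its curve shortening flow remains disjoint from $Z$ after time $t'$.*

The same holds for $t'=0$ and bodies disjoint from $\overline\Omega_0$. Applied to small discs, this shows that $Z_0\subset\overline\Omega_0$ and that $Z$ cannot jump.

For large $M$ and small $\gamma$, the inward velocity $V$ of $F_t=\{d<\gamma e^{Mt}\}$ is strictly less than its curvature $\kappa$. If $Z_t\subset F_t$ fails before time $T$, there is a first touching point $(x_0,t_0)$ with $t_0>0$. Lemma 5.1 ii) excludes $\kappa>0$ at this point.

Let $\kappa\le0$, so that $|\kappa|<-V$. Take a small ellipse whose least curvature lies in $(|\kappa|,-V)$, and let it flow for a very short time ending at $t_0$. Place it so that it finally touches $F_{t_0}$ from outside, only at $x_0$, with its point of least curvature. It recedes there more slowly than $F_t$ advances. Shortly before $t_0$ it is therefore at a positive distance from $F_t$. After a small translation it contains $x_0$ in its interior at time $t_0$, which contradicts (A).

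Thus $Z_t\subset\overline\Omega_t$. The same argument for $-u$ completes the proof. □

## 6 Failure at the critical resolution

**Theorem 6.1** *For every $c_*>0$ there is a sequence $\varepsilon\to0$ such that, with $h=c_*\varepsilon^{9/8}$ and $\Gamma_0$ the unit circle, the solutions of $(\mathbf P_h)$ with the data (2) satisfy*
$$\liminf_{\varepsilon\to0}\int_0^{t_1}\int_{\sqrt{1-2t}<|x|<2}(1-u)\,dx\,dt>0\qquad\text{for every }t_1\in(0,\tfrac12).$$

If the front were not too slow, Lemma 2.1 would force it to move steadily. We show that a fixed fraction of its sides move by sticking and slipping instead.

*Proof:* We work in lattice variables. Fix $D$ so large that, by Lemma 3.1, some arc of length $1/2$ contains at least $cq^2$ admissible directions. We use only these directions. Next choose $\gamma>0$ small depending on $D$, and then $\eta$ small depending on $D$, $\gamma$ and $c_*$. In particular, the terms $o(1)$ of Section 3 are below $\gamma$. The constants $c,C$ do not depend on $\gamma$, $\eta$ or $c_*$.

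*Step 1: choice of the sequence.* Let $\delta_0\to0$ and $q=\eta\delta_0^{-3}$. By (8), each admissible $k$ is pinned for at least a quarter of the values $\delta^2\in[\delta_0^2/2,\delta_0^2]$. So for some $\delta$ in this range at least $cq^2$ of our directions are pinned. We take this $\delta$ and $R=c_*^8K^{-3}$, which means $h=c_*\varepsilon^{9/8}$. Then $\eta/3\le Kq\le\eta$. With $T=R/q$, the ratio $T/q^2$ stays bounded as $\delta_0\to0$, and for small $\eta$
$$q^2\le\gamma T,\qquad q/K\le\gamma T .\tag{13}$$

Suppose that the assertion fails for some $t_1$, and pass to a subsequence. We may decrease $t_1$ so that $1-\sqrt{1-2t_1}\le(1+\gamma)t_1$. Lemma 2.1 with $\kappa_0=1$ gives $u\to-1$ inside the shrinking circle, and
$$\sum_x\int_0^{t_1R^2}e^2\,dt=o(\delta R),\qquad e:=\Big(\frac\delta R\sqrt{1-u^2}-u_t\Big)_+ .\tag{14}$$
From here on, $o(\cdot)$ refers to $\delta_0\to0$.

*Step 2: contacts.* For a pinned $k$ let
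$$\theta_k(t)=\sup\{\theta:\ u(\cdot,t)\ge U_k(n\cdot x+\theta)\text{ on }\mathbb Z^2\}.$$
The stationary subsolutions show that $\theta_k(t)\ge\theta_k(t')-1/|k|$ for $t\ge t'$. Moreover, $\theta_k(0)\ge-R-C$ and $\theta_k(t_1R^2)\le-R\sqrt{1-2t_1}+o(R)$.

Put $\beta=1+2\gamma$, and divide time into blocks of length $T$. The running infimum of $\theta_k(t)-\beta t/R$ falls by at least $\gamma t_1R/2$ in total, and by at most $C/q$ in each block. So it falls strictly in at least $c\gamma t_1Rq$ blocks.

In each such block we find a time $t$, a site $x$ and an affine function $\bar\theta$ of slope $\beta/R$ with
$$u(\cdot,t')\ge U_k(n\cdot(\cdot)+\bar\theta(t'))\ \text{ for }t'\le t,\qquad u(x,t)<U_k\big(n\cdot x+\bar\theta(t)+\gamma/q\big).\tag{15}$$
We call $(k,x,t)$ a *contact*. After discarding those with $t<10DT$, there remain at least $c\gamma t_1Rq^3$ contacts.

At a contact we apply Lemma 4.1 around $x$ on $[t-q^2,t]$, with $\theta=\bar\theta(t-q^2)$, $L=q$ and $\rho=D/q$. By (13) and (15), the resulting quantity $Y$ satisfies
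$$Y\le C\gamma/q .\tag{16}$$

*Step 3: contacts are separated.* Let $(k,x,t)$ and $(k',x',t')$ be contacts in the same block, with $|x-x'|\le2q$ and angle $\sigma$. Let $s$ and $s'$ be the affine functions used for them in Lemma 4.1. By symmetry we may assume that $s'\ge s$ at the midpoint of $x$ and $x'$. Then $s'-s\ge q|\sigma|$ on one of the rectangles $\{3q\le\pm y\le4q,\ |s|\le W\}$.

By (15), the almost monotonicity of $\theta_{k'}$, and Lemma 4.2,
$$u(\cdot,t-q^2)\ge U_{k'}(s'-C/q)\ge U_k\big(s'-q|\sigma|/10-C/q\big).$$
If $|\sigma|\ge C_1/q^2$ with $C_1$ large, then $u(\cdot,t-q^2)\ge U_k(s+\rho)$ on that rectangle. This gives $Y\ge c/q$, contradicting (16).

Distinct admissible directions make an angle of at least $1/(4q^2)$. So a square of side $q$ carries at most $C$ contacts in each block.

By (14), there is therefore a contact such that the integral of $e^2$ over the sites within $3q$ of $x$ and the times in $[t-10DT,t]$ is $o(\delta/q^3)$. Let $\mathcal W$ be the set of core sites with $|y|\le q$ at this contact. It has $\asymp q/\delta$ elements, so the Cauchy–Schwarz inequality gives
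$$\sum_{\mathcal W}\int_{t-10DT}^te\,dt'=o(1).\tag{17}$$

*Step 4: a slip precedes this contact.* Each period of $\mu_0$ contains an interval of length $1/(4|k|)$ on which $\mu_0\le-f/2$. By Proposition 3.4, $U_k(n\cdot x+\theta(t))$ is a subsolution while $\theta(t)$ crosses this interval with speed $cK/q^2$. The crossing takes time $Cq/K\le C\gamma T$.

The function $\bar\theta$ passes the left end of such an interval at some time between $t-q^2-2R/|k|$ and $t-q^2-R/|k|$. Let $t_2$ be the time at which the subsolution started then completes its crossing. During the crossing, $\bar\theta$ advances by at most $C\gamma/q$. By (15) and comparison,
$$u(\cdot,t_2)\ge\bar u(\cdot,t_2),\qquad\bar u(\cdot,t'):=U_k\Big(n\cdot(\cdot)+\bar\theta(t')+\frac1{5|k|}\Big).$$

We show that this lead is kept on $\mathcal W$. At a site of $\mathcal W$ where $u<\bar u$, (15) and Proposition 3.4 i) give $\sqrt{1-u^2}=\cos\delta s+O(\delta)$. Hence
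$$\partial_t(\bar u-u)\le\frac{\beta\delta}R(\cos\delta s+\gamma)-\frac\delta R(\cos\delta s-\gamma)+e\le C\gamma\frac\delta R+e .$$
Integrating from $t_2$ to $t-q^2$, we find that on $\mathcal W$ the function $w$ of Lemma 4.1 satisfies
$$w(\cdot,t-q^2)\ge(c-C\gamma)\frac\delta q-\int_{t_2}^{t-q^2}e\,dt' .$$
With (17) this yields $Y\ge c/q$. For small $\gamma$ this contradicts (16). □

**Remark 6.2** *i) The choice of $h/\varepsilon$ in Step 1 avoids a cancellation between the two edges of the layer. If $\delta^2=\lambda_{m+1}$, then $f=0$ and the front in direction $k$ slides freely. Similar cancellations occur in [9, 11] and for the piecewise linear standard map [5]. We do not prove failure along every sequence with $h\gtrsim\varepsilon^{9/8}$, and we do not identify the limit there.*

*ii) A solution of $(\mathbf P_h)$, extended by further phases that vanish identically, solves the space-discrete $N$-phase system of [4] with $\mathbf A$ the identity and without volume constraints. So Theorem 6.1 applies to that system for every $N\ge2$.*

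## 7 The mass constraint

In the non-local problem one adds $-\Lambda(t)/\varepsilon$ to the first factor in (1). The multiplier $\Lambda$ is chosen so that $\int(1+u)$ is conserved. The smooth steady states of the limiting flow are unions of equal discs. On the grid, a single pinned direction can now stop a growing phase, and so the threshold changes.

**Theorem 7.1** *Let $\varepsilon\to0$ and $h/\varepsilon=2\sin\frac\pi{2m+3}$ with integers $m\to\infty$. Suppose that $0<16\Lambda<\liminf h^2/\varepsilon^3$. Let $Q$ be a square with sides parallel to the axes and longer than $\pi/\Lambda$. Let $F$ be the union of all discs of radius $\pi/(4\Lambda)$ in $Q$. Then the non-local problem has steady states with multiplier $\Lambda$ such that $1+u\to2\cdot1_F$ in $L^1$ and $E(u)\to\frac\pi2|\partial F|$.*

*Proof:* For $k=(1,0)$ the construction of Proposition 3.4 is explicit. Let $\nu=2\pi/(2m+3)$, so that $\delta^2=2-2\cos\nu$. On $j$ points placed symmetrically about zero, take
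$$V_j(s)=\delta\big(\cos\nu s-\cos\tfrac{\nu(j+1)}2\big).$$
Then $b_m=-b_{m+1}=K\sin(\nu/4)$. So $p=1/2$ and $f=(1+o(1))\delta^4/16$.

In lattice variables the forcing is $\delta\Lambda/R$, which is less than $f$ for small $\varepsilon$. Hence $U(x_1+\theta)$ with $\mu_0(\theta)=f$ is a stationary supersolution of the forced problem. Let $\bar u$ be the minimum of four such fronts along the sides of $Q$. It is again a supersolution.

Let $u$ minimize $E(u)-\Lambda\int(1+u)$ subject to $-1\le u\le\bar u$. At a site where $u=\bar u<1$ we have $\mathcal Au\ge\mathcal A\bar u\ge\delta\Lambda/R$, so the upper constraint exerts no force. Thus $u$ is a steady state with multiplier $\Lambda$.

Since $h=o(\varepsilon)$, the energies $\Gamma$-converge to $\frac\pi2$ times the perimeter [3]. Sets compactly contained in $Q$ have recovery sequences below $\bar u$. So every limit of $u$ minimizes $\frac\pi2\operatorname{Per}(F')-2\Lambda|F'|$ among $F'\subset Q$, and the energies converge. Since $4\Lambda/\pi$ exceeds the Cheeger constant of $Q$, the unique minimizer is $F$, see [1]. □

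These states are also stationary for the implicit Euler scheme of [4], for every time step and on every sufficiently large uniformly meshed square. So the condition $h^2=o(\varepsilon^3)$ of [19] cannot be relaxed for the lumped scheme in the presence of a constant forcing or a mass constraint, even on a square grid.

## References

[1] Alter, F., Caselles, V. and Chambolle, A., *Evolution of characteristic functions of convex sets in the plane by the minimizing total variation flow*, Interfaces Free Bound. 7 (2005), 29–53.

[2] Barles, G. and Souganidis, P.E., *A new approach to front propagation problems: theory and applications*, Arch. Rational Mech. Anal. 141 (1998), 237–296.

[3] Bellettini, G., Paolini, M. and Verdi, C., *Γ-convergence of discrete approximations to interfaces with prescribed mean curvature*, Atti Accad. Naz. Lincei Rend. Lincei Mat. Appl. 1 (1990), 317–328.

[4] Blank, L., Garcke, H., Sarbu, L. and Styles, V., *Non-local Allen-Cahn systems: Analysis and a primal dual active set method*, Preprint 02/2011, Universität Regensburg.

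[5] Bullett, S., *Invariant circles for the piecewise linear standard map*, Comm. Math. Phys. 107 (1986), 241–262.

[6] Chen, X. and Elliott, C.M., *Asymptotics for a parabolic double obstacle problem*, Proc. Roy. Soc. London A 444 (1994), 429–445.

[7] Coulhon, T. and Saloff-Coste, L., *Variétés riemanniennes isométriques à l'infini*, Rev. Mat. Iberoamericana 11 (1995), 687–726.

[8] Delmotte, T., *Parabolic Harnack inequality and estimates of Markov chains on graphs*, Rev. Mat. Iberoamericana 15 (1999), 181–232.

[9] Eiken, J., *Numerical solution of the phase-field equation with minimized discretization error*, IOP Conf. Ser. Mater. Sci. Eng. 33 (2012), 012105.

[10] Feldman, W.M. and Morfe, P.S., *The occurrence of surface tension gradient discontinuities and zero mobility for Allen-Cahn and curvature flows in periodic media*, arXiv:2108.00558.

[11] Finel, A., Le Bouar, Y., Dabas, B., Appolaire, B., Yamada, Y. and Mohri, T., *Sharp phase field method*, Phys. Rev. Lett. 121 (2018), 025501.

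[12] Fischer, J., Laux, T. and Simon, T.M., *Convergence rates of the Allen-Cahn equation to mean curvature flow: a short proof based on relative entropies*, SIAM J. Math. Anal. 52 (2020), 6222–6233.

[13] Gage, M. and Hamilton, R.S., *The heat equation shrinking convex plane curves*, J. Differential Geom. 23 (1986), 69–96.

[14] Grayson, M.A., *The heat equation shrinks embedded plane curves to round points*, J. Differential Geom. 26 (1987), 285–314.

[15] Jarník, V., *Über die Gitterpunkte auf konvexen Kurven*, Math. Z. 24 (1926), 500–518.

[16] Lawler, G.F. and Limic, V., *Random walk: a modern introduction*, Cambridge University Press, 2010 (background for the standard lattice Harnack and difference estimates).

[17] Morfe, P.S., *Homogenization of the Allen-Cahn equation with periodic mobility*, Calc. Var. Partial Differential Equations 61 (2022), no. 110.

[18] Nochetto, R.H. and Verdi, C., *Combined effect of explicit time-stepping and quadrature for curvature driven flows*, Numer. Math. 74 (1996), 105–136.

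[19] Nochetto, R.H. and Verdi, C., *Convergence past singularities for a fully discrete approximation of curvature-driven interfaces*, SIAM J. Numer. Anal. 34 (1997), 490–512.
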